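# A SHORT PROOF OF THE PHASE TRANSITION UNDER FEATURE-MEDIATED SPURIOUS CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main result of Anonymous (2026, *Theorem 5.3*): under isotropic feature-mediated spurious correlations, the group-wise errors of gradient descent undergo a phase transition at $\alpha=1$. The proof rests on one limit. For any bounded separable distribution, the negative gradient multiplied by the cumulative step size converges to the max-margin separator. The rescaled group errors therefore satisfy, in the limit and up to a term linear in the noise amplitude, the optimality conditions of a support vector machine with two points. One $2\times2$ inequality then gives both regimes, their prefactors and the continuity between them. The argument needs no differential equation, allows any initialisation, and also covers constant step sizes.

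## 1 INTRODUCTION

A spurious correlation is *feature-mediated* when the spurious feature depends on the causal feature through a map that varies across groups. Anonymous (2026), hereafter the *source paper*, studies how fast logistic gradient descent learns each of two such groups. In the isotropic regime, one exponent $\alpha$ decides the answer. Below $\alpha=1$, each group's error is inversely proportional to its share of the population and to the training time. Above it, the minority error decays with a larger exponent.

The original proof takes about thirty pages (Appendices D–F, H and I there). It reduces the iteration to a planar ODE, synchronises the two coordinates inside an invariant tube, and repeats the synchronisation in discrete time. It treats the two regimes separately, and then treats both again with noise, using a second-order expansion of the iterates.

**This work.** We read the errors off the gradient, which avoids solving for the trajectory.

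- We prove that $-z_t\nabla\mathcal L(w_t)\to\hat w$ for every bounded separable distribution, where $z_t$ is the cumulative step size and $\hat w$ the max-margin separator (Proposition 4.2).
- We deduce both regimes, with and without noise, from one estimate (Theorem 4.1). The prefactors are the dual variables of a two-point SVM, and the transition occurs when the minority point leaves the margin.
- We remove the conditions on the initialisation and the square-summability of the steps.

The proof occupies Appendices A–D and invokes no result of the source paper or of the implicit-bias literature.

## 2 PROBLEM SETUP

As in the source paper, the label is absorbed into the features. The majority $g=1$ and the minority $g=2$ have probabilities $\varepsilon_1=1-\varepsilon$ and $\varepsilon_2=\varepsilon\in(0,1)$. In group $g$,
$$\mathbf x=(\mathbf r,\;A_g\mathbf r+\xi),\qquad A_1=A,\quad A_2=B,\qquad \|\mathbf r\|\le K,\quad\|\xi\|\le R .$$
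Let $\mathbf v$ be the max-margin separator of $\mathbf r$, with $\|\mathbf v\|=1$. Write $Z=\mathbf v\cdot\mathbf r$ and $\mathbf r_\perp=\mathbf r-Z\mathbf v$.

**Assumption 2.1 (Data).** *Within group $g$, the variable $Z$ has a continuous density on $[\tilde\gamma_g,K]$ that is positive at $\tilde\gamma_g$, where $\tilde\gamma_1=1$ and $\tilde\gamma_2=\tilde\gamma\ge1$. Within each group, $\mathbb E[\mathbf r_\perp\mid Z]=0$, and $\xi$ is independent of $\mathbf r_\perp$ given $Z$.*

These are Eq. (27), Assumption D.1 and Eq. (4) of the source paper. They imply
$$\mathbb E[\mathbf r_\perp\mid Z,\xi,g]=0.\tag{1}$$

**Assumption 2.2 (Isotropy).** *We have $A^\top A\mathbf v=\mu_A\mathbf v$, $B^\top B\mathbf v=\mu_B\mathbf v$ and $A^\top B\mathbf v=B^\top A\mathbf v=\mu\mathbf v$, with $-1\le\mu<\min(\mu_A,\mu_B)$.*

Let $\sigma$ be the sigmoid. Gradient descent on the population logistic loss $\mathcal L$ is
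$$w_{t+1}=w_t+h_t\,\mathbb E[q^t\mathbf x],\qquad q^t:=\sigma(-w_t\cdot\mathbf x).\tag{2}$$
We require only
$$h_t>0,\qquad\sup_t h_t<\infty,\qquad z_t:=\sum_{k<t}h_k\to\infty.\tag{3}$$
The error of group $g$ is $\mathcal E_g^t:=\mathbb E_g[q^t]$, where $\mathbb E_g$ conditions on the group.

Let $\hat w$ be the vector of least norm with $\hat w\cdot\mathbf x\ge1$ almost surely. Since $(\mathbf v,0)$ is feasible, $\|\hat w\|\le1$. The margin $\gamma_g$ is the essential infimum of $\hat w\cdot\mathbf x$ in group $g$, so $\min(\gamma_1,\gamma_2)=1$.

## 3 RELATED WORKS

**Group-wise rates.** The model, the exponent $\alpha$, the rates and the noise-free prefactors are due to Anonymous (2026), whose proof is the only earlier one we know. We reuse two of its ideas and prove both afresh. Inequality (10) adapts the sign argument of its Lemma I.8, and Section B.4 passes through the relation in its Eq. (91).

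**Implicit bias and duality.** For finite datasets, Soudry et al. (2018) proved convergence to the max-margin direction and related the losses of the support vectors to the SVM dual variables. The work closest to Proposition 4.2 is Ji & Telgarsky (2021). For finite datasets and suitably bounded steps, they show that the normalised gradient decreases in norm and converges to the vector determined by the dual optimum. Hirai & Sakabe (2024, *Theorem 3.15*) prove a related limit for smooth convex functions.

Step (ii) of Appendix D uses this monotonicity idea. Step (i) is a perceptron argument (Novikoff, 1962), in the form used by Ji et al. (2020). Arbitrary constant steps were treated for finite datasets by Wu et al. (2023). The inequality closing Section B.2 is the standard stability argument for positive definite linear complementarity problems (Cottle et al., 1992). Our contribution is a direct population version of the gradient limit and the reduction of the phase transition to it.

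## 4 MAIN RESULTS

Set
$$\alpha:=\frac{\tilde\gamma(1+\mu)}{1+\mu_A},\qquad\Sigma:=(1+\mu_A)(1+\mu_B)-(1+\mu)^2>0,\qquad\gamma^\circ:=\big(1,\max(1,\alpha)\big),$$
and
$$\kappa^\circ:=\begin{cases}\left(\dfrac{\tilde\gamma(1+\mu_B)-(1+\mu)}{\tilde\gamma\,\Sigma},\ \dfrac{(1+\mu_A)-\tilde\gamma(1+\mu)}{\tilde\gamma^2\,\Sigma}\right)&\text{if }\alpha<1,\\[3mm]\left(\dfrac1{1+\mu_A},\ 0\right)&\text{if }\alpha\ge1.\end{cases}\tag{4}$$
Write $\gamma=(\gamma_1,\gamma_2)$, and define the prefactors $\kappa^t=(\kappa^t_1,\kappa^t_2)$ by $\mathcal E_g^t=\kappa_g^t/(\varepsilon_gz_t)$.

**Theorem 4.1 (Isotropic regime).** *Assume 2.1, 2.2 and (3). There is a constant $C$, depending only on $A,B,\mathbf v,K$, such that for every $w_0$ and every $R\ge0$,*
$$\mathcal E_g^t=z_t^{-\gamma_g+o(1)},\qquad\|\gamma-\gamma^\circ\|\le CR,\qquad\limsup_{t\to\infty}\|\kappa^t-\kappa^\circ\|\le CR.\tag{5}$$
*Moreover:*

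*(i) If $\alpha<1$, both factors $\kappa_g^t$ are bounded, and they stay away from zero when $CR<\min_g\kappa_g^\circ$. When $\xi=0$,*
$$\mathcal E_1^t\sim\frac{\kappa_1^\circ}{(1-\varepsilon)z_t},\qquad\mathcal E_2^t\sim\frac{\kappa_2^\circ}{\varepsilon z_t},$$
*with positive constants that do not depend on $\varepsilon$.*

*(ii) Suppose $\gamma_2>1$. This holds whenever $\alpha>1+CR$, and is equivalent to $\alpha>1$ when $\xi=0$. Then*
$$\mathcal E_1^t\sim\frac{\|\hat w\|^2}{(1-\varepsilon)z_t},\qquad\mathcal E_2^t=z_t^{-\gamma_2+o(1)},\qquad|\gamma_2-\alpha|\le CR .$$
*The constant $\|\hat w\|^2>0$ is determined by the law of the majority alone, so it depends on neither $\varepsilon$ nor $\tilde\gamma$. When $\xi=0$, it equals $1/(1+\mu_A)$, and*
$$\mathcal E_2^t=\Theta\big((\ln z_t)^{\alpha-1}z_t^{-\alpha}\big).\tag{6}$$

*(iii) The rates are continuous in $\tilde\gamma$ and $\xi$ at the transition. As $(\alpha,R)\to(1,0)$ with $A,B,\mathbf v,K$ fixed, both exponents $\gamma_g$ tend to $1$, and all limit points of $\kappa^t$ tend to $(1/(1+\mu_A),0)$.*

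**Recovering the original statement.** Theorem 5.3 of the source paper writes the minority rate in (ii) as
$$\Theta\Big((\ln z_t)^{\alpha_\xi-1}\,z_t^{-\alpha_\xi(1+\delta_1)+\delta_2+o(1)}\Big),\qquad\alpha_\xi=\alpha+O(R).\tag{7}$$
Here $\delta_g$ is the supremum of $-\hat w\cdot(0,\xi)$ given $Z=\tilde\gamma_g$, so $|\delta_g|\le R$. The sentence following that theorem gives the precise hypothesis of (ii) as $\alpha_\xi>(1+\delta_2)/(1+\delta_1)$. This presupposes $1+\delta_1>0$, which is automatic for $R<1$.

Take $\alpha_\xi:=(\gamma_2+\delta_2)/(1+\delta_1)$. By (5), no other value can satisfy (7). The hypothesis then reads $\gamma_2>1$, and part (ii) gives $\alpha_\xi=\alpha+O(R)$ as $R\to0$. With noise, the factor $z_t^{o(1)}$ absorbs the logarithm, so part (ii) gives (7). Without noise, (6) gives (7) with no $o(1)$ term. Parts (i) and (iii) contain the corresponding original parts; Section 5 explains how (i) must be read in the presence of noise.

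**Role of each assumption.** The first estimate in (5) uses only boundedness and separability, so it also gives the exponents of the source paper's Theorem 5.1. Isotropy and (1) reduce the SVM to two points. The regularity of the densities matters only for the logarithm in (6). We do not use the source paper's Assumption D.2, its tube condition $\star$, or its noise bound (101).

The theorem follows from a general fact.

**Proposition 4.2 (Limit of the rescaled gradient).** *Let $\mathbf x$ be any bounded random vector in $\mathbb R^d$ such that $w\cdot\mathbf x\ge1$ almost surely for some $w$, and let $\hat w$ be the least-norm such vector. Under (2) and (3), from any $w_0$,*
$$\frac{w_t}{\ln z_t}\to\hat w,\qquad z_t\,\mathbb E[q^t\mathbf x]\to\hat w,\qquad z_t\,\mathbb E[q^t]\to\|\hat w\|^2.\tag{8}$$

Appendix B derives the theorem from the proposition. Appendices C and D, which do not rely on Appendix B, prove the proposition.

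## 5 DISCUSSION

**Why is the threshold $\alpha=1$?** Without noise, group $g$ acts as the single point $u_g=\tilde\gamma_g(\mathbf v,A_g\mathbf v)$. The separator fitted to the majority alone is $u_1/\|u_1\|^2$, and it gives $u_2$ the margin $u_1\cdot u_2/\|u_1\|^2=\alpha$. If $\alpha>1$, the minority constraint is slack and its dual variable vanishes. If $\alpha<1$, both constraints are active and $\hat w=\kappa_1^\circ u_1+\kappa_2^\circ u_2$. The SVM does not see the group proportions, so a group must supply the same share of the gradient however rare it is. This explains the factor $1/\varepsilon_g$.

**What does noise change?** Two stronger readings of the original statement are false. First, noise can move the threshold by order $R$ in either direction (Example E.1). Hence (ii) needs its precise hypothesis, and "bounded" in (i) cannot always mean bounded away from zero. Second, the noisy prefactors in (i) can depend on $\varepsilon$ (Example E.2). Their independence of $\varepsilon$ is therefore a statement about $\xi=0$. In general, (5) bounds the dependence by $O(R)$.

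**The critical point.** For $\alpha=1$ and $\xi=0$, (5) gives $\mathcal E_2^t=o(1/z_t)$. The minority estimate in the source paper's auxiliary Theorem D.4(ii), stated for $\alpha\ge1$, should thus be restricted to $\alpha>1$, as it is in its Theorem 5.3.

## 6 CONCLUSION AND LIMITATIONS

The phase transition follows from the convergence of the rescaled gradient and complementary slackness for two points. Our estimates are asymptotic and do not say how long the limiting regime takes to appear. With noise, the minority rate above the transition is determined only up to a factor $z_t^{o(1)}$, as in the original theorem.

# APPENDIX

## A NOTATIONS

We write $Q_t:=\mathbb E[q^t]$, $\mathbf 1:=(1,1)$, and $f_t\asymp f_t'$ for $f_t=\Theta(f_t')$. Constants in $O(R)$ depend only on $A,B,\mathbf v,K$, and these bounds hold for all $R\ge0$. Note that $0\le\alpha\le\tilde\gamma\le K$.

In group $g$, decompose $\mathbf x=Su_g+\rho+\nu$, where
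$$S:=Z/\tilde\gamma_g,\qquad u_g:=\tilde\gamma_g(\mathbf v,A_g\mathbf v),\qquad\rho:=(\mathbf r_\perp,A_g\mathbf r_\perp),\qquad\nu:=(0,\xi).$$
Then $1\le S\le K$, and $S$ has essential infimum $1$ in each group. By isotropy, for $k=1,2$,
$$\rho\cdot u_k=\tilde\gamma_k\,\mathbf r_\perp\cdot(\mathbf v+A_g^\top A_k\mathbf v)=0 .$$
Let $P$ be the orthogonal projection onto $\{u_1,u_2\}^\perp$, so that $P\rho=\rho$.

The Gram matrix of $u_1,u_2$ is
$$G=\begin{pmatrix}1+\mu_A&\tilde\gamma(1+\mu)\\\tilde\gamma(1+\mu)&\tilde\gamma^2(1+\mu_B)\end{pmatrix}.$$
At $\tilde\gamma=1$ it is positive definite because $\Sigma>0$. Let $c_0>0$ be its least eigenvalue there. The general $G$ is obtained by multiplying on both sides by $\operatorname{diag}(1,\tilde\gamma)$, so $G\succeq c_0I$ for all $\tilde\gamma\ge1$. Direct substitution of (4) gives
$$\gamma^\circ=G\kappa^\circ,\qquad\kappa^\circ\ge0,\qquad\gamma^\circ\ge\mathbf 1,\qquad\kappa^\circ\cdot(\gamma^\circ-\mathbf 1)=0.\tag{9}$$

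## B PROOF OF THEOREM 4.1

Apply Lemma C.1 to the law of group $g$. Since $w_t/\ln z_t\to\hat w$, it gives $\mathcal E_g^t=z_t^{-\gamma_g+o(1)}$. Also $\kappa_1^t+\kappa_2^t=z_tQ_t\to\|\hat w\|^2\le1$, so $\kappa^t$ is bounded. We now show that $\gamma$ and each limit point of $\kappa^t$ satisfy (9) up to $O(R)$.

### B.1 Reduction to Two Points

Let $\bar q^t:=\sigma(-w_t\cdot(Su_g+\nu))$, a function of $(Z,\xi,g)$. Since $\sigma$ is increasing, $(q^t-\bar q^t)\,w_t\cdot\rho\le0$ pointwise. By (1), $\mathbb E[\bar q^t\,w_t\cdot\rho]=0$. Hence $\mathbb E[q^t\,w_t\cdot\rho]\le0$. As $Pw_t\cdot\mathbf x=w_t\cdot\rho+Pw_t\cdot\nu$, we obtain
$$Pw_t\cdot\mathbb E[q^t\mathbf x]\le R\,Q_t\,\|Pw_t\|.\tag{10}$$
Multiply by $z_t/\ln z_t$ and use (8). This gives $\|P\hat w\|^2\le R\|\hat w\|^2\|P\hat w\|$, so $\|P\hat w\|\le R$.

Put $m_g:=\hat w\cdot u_g$. In group $g$ we now have
$$\hat w\cdot\mathbf x=Sm_g+P\hat w\cdot\rho+\hat w\cdot\nu=Sm_g+O(R).$$
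Taking $S$ close to $1$ shows $1\le\gamma_g\le m_g+O(R)$. Therefore $(S-1)m_g\ge S-1-O(R)$, and so $\hat w\cdot\mathbf x\ge m_g+(S-1)-O(R)$. Together these bounds give
$$\gamma_g=m_g+O(R),\qquad0\le S-1\le\hat w\cdot\mathbf x-1+O(R)\quad\text{a.s.}\tag{11}$$

### B.2 Complementary Slackness

By (8),
$$z_t\,\mathbb E[q^t(\hat w\cdot\mathbf x-1)]\to\|\hat w\|^2-\|\hat w\|^2=0.\tag{12}$$
In group $g$ we have $\hat w\cdot\mathbf x-1\ge\gamma_g-1\ge0$, so (12) implies $\kappa^t\cdot(\gamma-\mathbf 1)\to0$. With (11), it also implies
$$0\le z_t\,\mathbb E[q^t(S-1)]\le O(R)+o(1).$$
Since $u_k\cdot\mathbf x=SG_{kg}+O(R)$ in group $g$, it follows that
$$m_k=z_t\,\mathbb E[q^t\,u_k\cdot\mathbf x]+o(1)=(G\kappa^t)_k+O(R)+o(1).$$
By (11), every limit point $\kappa$ of $\kappa^t$ thus satisfies
$$\gamma=G\kappa+O(R),\qquad\kappa\ge0,\qquad\gamma\ge\mathbf 1,\qquad\kappa\cdot(\gamma-\mathbf 1)=0.\tag{13}$$

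From (9) and (13),
$$(\kappa-\kappa^\circ)\cdot(\gamma-\gamma^\circ)=-\kappa\cdot(\gamma^\circ-\mathbf 1)-\kappa^\circ\cdot(\gamma-\mathbf 1)\le0 .$$
Substituting $\gamma-\gamma^\circ=G(\kappa-\kappa^\circ)+O(R)$ yields $c_0\|\kappa-\kappa^\circ\|^2\le O(R)\,\|\kappa-\kappa^\circ\|$. Hence $\kappa=\kappa^\circ+O(R)$ and $\gamma=\gamma^\circ+O(R)$, which proves (5).

### B.3 The Two Regimes and the Transition

Part (i) follows from (5), because both entries of $\kappa^\circ$ are positive for $\alpha<1$.

Part (iii) follows from (5) and the continuity of $\gamma^\circ$ and $\kappa^\circ$ in $\tilde\gamma$. The two expressions in (4) agree at $\alpha=1$, since both solve $G\kappa=\mathbf 1$ there.

For (ii), suppose $\gamma_2>1$, so that $\gamma_1=1$. Then (13) forces $\kappa_2^t\to0$, and hence $\kappa_1^t\to\|\hat w\|^2$. It also gives $\gamma=\kappa_1G_{11}\,(1,\alpha)+O(R)$, so $\gamma_2=\alpha+O(R)$.

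The minority constraints hold throughout a neighbourhood of $\hat w$. Thus $\hat w$ minimises the norm under the majority constraints alone, locally and therefore, by convexity, globally. So $\hat w$ is determined by the law of the majority. When $\xi=0$, (5) with $R=0$ gives $\|\hat w\|^2=1/(1+\mu_A)$. Only (6) remains.

### B.4 The Logarithmic Factor

Let $\xi=0$ and $\alpha>1$. By (2), (10) and $Q_t=O(1/z_t)$,
$$\|Pw_{t+1}\|^2\le\|Pw_t\|^2+O(h_t/z_t^2).$$
So $Pw_t$ is bounded, by rule (S2) of Appendix C. In group $g$ we therefore have $w_t\cdot\mathbf x=Sa_g^t+O(1)$, where $a_g^t:=w_t\cdot u_g\sim\gamma_g\ln z_t$. The density of $S$ is bounded above, and is bounded away from zero near $1$. Hence
$$\mathcal E_g^t\asymp\mathbb E_g\big[e^{-Sa_g^t}\big]\asymp e^{-a_g^t}/a_g^t .$$

The vector $u_2-\alpha u_1$ is orthogonal to $u_1$ and to $\rho$, hence to every majority point. By (2), the increments of $a_2^t-\alpha a_1^t$ are thus $O(h_t\mathcal E_2^t)=O(h_tz_t^{-\alpha+o(1)})$, which is summable by (S2). Therefore $a_2^t=\alpha a_1^t+O(1)$, and
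$$\mathcal E_2^t\asymp\frac{e^{-\alpha a_1^t}}{a_1^t}\asymp(\mathcal E_1^t)^\alpha\,(a_1^t)^{\alpha-1}\asymp\frac{(\ln z_t)^{\alpha-1}}{z_t^\alpha}.\qquad\square$$

## C TOOLBOX

**Lemma C.1 (Laplace principle).** *Let $\mathbf x$ be a bounded random vector in $\mathbb R^d$, and let $M(w)$ be the minimum of $w\cdot x$ over its support. Then $M$ is continuous and positively homogeneous, and*
$$-\ln\mathbb E[\sigma(-w\cdot\mathbf x)]=\max(M(w),0)+o(\|w\|)\qquad\text{as }\|w\|\to\infty .$$

*Proof.* The properties of $M$ follow from its definition and the compactness of the support. Fix $\zeta>0$, and cover the support by finitely many open balls of radius $\zeta$ centred in it. Each has probability at least some $p>0$. On a ball containing a minimiser, $w\cdot x\le M(w)+2\zeta\|w\|$. Since $\frac12e^{-\max(a,0)}\le\sigma(-a)\le e^{-\max(a,0)}$ for all real $a$,
$$0\le-\ln\mathbb E[\sigma(-w\cdot\mathbf x)]-\max(M(w),0)\le2\zeta\|w\|+\ln(2/p).$$
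As $\zeta$ is arbitrary, the claim follows. $\square$

We also use two elementary summation rules. Let $b_t>0$ be bounded, with $T_t:=\sum_{k<t}b_k\to\infty$.

- **(S1)** If $a_{t+1}-a_t\le(c+o(1))b_t$, then $a_t\le(c+o(1))T_t$. The same holds with equalities. This is the Stolz–Cesàro theorem.
- **(S2)** If $f\ge0$ is decreasing and integrable at infinity, then $\sum_{t\ge t_0} b_tf(T_t)<\infty$ for large $t_0$. Indeed, each term is at most $\int_{T_t}^{T_{t+1}}f(a-\sup_kb_k)\,\mathrm da$.

## D PROOF OF PROPOSITION 4.2

Let $\|\mathbf x\|\le D$ and $\theta:=1/\|\hat w\|$. Define
$$n_t:=\frac{\mathbb E[q^t\mathbf x]}{Q_t},\qquad\eta_t:=h_tQ_t,\qquad\tau_t:=\sum_{k<t}\eta_k .$$
Then $w_{t+1}=w_t+\eta_tn_t$, where $\eta_t$ is bounded, $\|n_t\|\le D$ and $\hat w\cdot n_t\ge1$. The minimality of $\hat w$ gives $M(\hat w)=1$ and $M(w)\le\theta\|w\|$ for all $w$. Finally, the identity $\|y-\theta^2\hat w\|^2=\|y\|^2-2\theta^2\,\hat w\cdot y+\theta^2$ shows that, for any sequence of vectors $y_t$,
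$$\liminf\hat w\cdot y_t\ge1\ \text{ and }\ \limsup\|y_t\|\le\theta\quad\Longrightarrow\quad y_t\to\theta^2\hat w.\tag{14}$$
We apply (14) first to $w_t/\tau_t$ and then to $n_t$.

**(i) The iterates.** We have $\tau_t\to\infty$. Otherwise $w_t$ would be bounded and $Q_t$ bounded away from zero, and then $z_t\to\infty$ would force $\tau_t\to\infty$. Since $\hat w\cdot w_t\ge\hat w\cdot w_0+\tau_t$, also $\|w_t\|\to\infty$.

Jensen's inequality for the probability weights $q^t/Q_t$ gives
$$e^{w_t\cdot n_t}\le\mathbb E[q^te^{w_t\cdot\mathbf x}]/Q_t\le1/Q_t .$$
By Lemma C.1, $w_t\cdot n_t\le-\ln Q_t\le(\theta+o(1))\|w_t\|$. Using $\sqrt{a^2+b}\le a+b/(2a)$, we get
$$\|w_{t+1}\|-\|w_t\|\le\frac{2\eta_t\,w_t\cdot n_t+\eta_t^2D^2}{2\|w_t\|}\le(\theta+o(1))\,\eta_t .$$
So $\limsup\|w_t\|/\tau_t\le\theta$ by (S1), and (14) yields $w_t/\tau_t\to\theta^2\hat w$.

**(ii) The normalised gradient.** By (i), $w_t\cdot\mathbf x\ge\theta^2\tau_t/2$ almost surely for large $t$. With $\beta_t:=e^{-\theta^2\tau_t/2}$, we thus have $q^t=e^{-w_t\cdot\mathbf x}(1+O(\beta_t))$ uniformly in $\mathbf x$. In particular, $Q_t\to0$ and $\eta_t\to0$.

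Let $F(w):=-\ln\mathbb E[e^{-w\cdot\mathbf x}]$. Under the law reweighted by $e^{-w\cdot\mathbf x}$, the mean of $\mathbf x$ is $\nabla F(w)$ and its covariance is $-\nabla^2F(w)$. Therefore
$$-D^2I\preceq\nabla^2F\preceq0,\qquad Q_t\sim e^{-F(w_t)},\qquad n_t=\nabla F(w_t)+O(\beta_t).$$
Let $H_t$ be the average of $\nabla^2F$ over the segment $[w_t,w_{t+1}]$. Then
$$\nabla F(w_{t+1})=\nabla F(w_t)+\eta_tH_tn_t=(I+\eta_tH_t)\nabla F(w_t)+O(\eta_t\beta_t).$$
For large $t$ we have $\|I+\eta_tH_t\|\le1$, and $\sum\eta_t\beta_t<\infty$ by (S2). The nonnegative sequence $\|\nabla F(w_t)\|$ is thus nonincreasing up to summable errors, so it has a limit $\ell$.

By Taylor's formula,
$$F(w_{t+1})-F(w_t)=\eta_t\,\nabla F(w_t)\cdot n_t+O(\eta_t^2)=(\ell^2+o(1))\,\eta_t.\tag{15}$$
Hence $F(w_t)/\tau_t\to\ell^2$ by (S1). On the other hand, Lemma C.1 and (i) give $-\ln Q_t/\tau_t\to M(\theta^2\hat w)=\theta^2$. So $\ell=\theta$, and (14) yields $n_t\to\theta^2\hat w$.

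**(iii) The time scale.** By (15) and $\eta_t\to0$,
$$e^{F(w_{t+1})}-e^{F(w_t)}=e^{F(w_t)}\,h_tQ_t\,(\theta^2+o(1))=(\theta^2+o(1))\,h_t .$$
By (S1), $1/Q_t\sim e^{F(w_t)}\sim\theta^2z_t$. Consequently $z_tQ_t\to\|\hat w\|^2$ and $z_t\mathbb E[q^t\mathbf x]=z_tQ_tn_t\to\hat w$. Finally, $\ln z_t\sim F(w_t)\sim\theta^2\tau_t$, so (i) gives $w_t/\ln z_t\to\hat w$. $\square$

## E SCOPE OF THE NOISY STATEMENT

These examples support Section 5 and are not used in the proof. In our notation, the source paper's noise bound (101) reads $m_g>\|\hat w_s\|R$, where $\hat w_s$ is the spurious block of $\hat w$. By (11), both examples satisfy it for small $R$.

**Example E.1 (Noise moves the threshold).** Take $\mathbf r=Z\in\mathbb R$, $A=(1,0)^\top$ and $B=(0,1)^\top$, so that $\alpha=\tilde\gamma/2$. Let $\xi=(c,0)$ be constant, with $|c|$ small. Majority points are $(Z,Z+c,0)$ and minority points are $(Z,c,Z)$.

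The separator of the majority alone is $p/\|p\|^2$ with $p=(1,1+c,0)$. It gives the minority the margin $(\tilde\gamma+c+c^2)/(2+2c+c^2)$. If this exceeds $1$, that separator is $\hat w$. Conversely, it is $\hat w$ whenever $\gamma_2>1$, by Section B.3. Hence $\gamma_2>1$ exactly when $\alpha>1+c/2$. In particular, for $c<0$ there are values $\alpha<1$ with $\kappa_2^t\to0$.

**Example E.2 (Noisy prefactors can depend on $\varepsilon$).** Take $\mathbf r=Z\in\mathbb R$ with the same law in both groups, $A=1$ and $B=-1$. Let $\xi$ be uniform on $[-R,R]$ and independent of $(Z,g)$, with $R>0$. Then $\alpha=0$, and $\hat w=(1,0)$ by symmetry of the support. Let $b_t$ be the second coordinate of $w_t$. For $\varepsilon=\frac12$ and $b_0=0$, symmetry gives $\kappa^t\to(\frac12,\frac12)$.

Suppose the same limit holds for some $\varepsilon$ and some initialisation. By (12), $z_t\mathbb E[q^t(Z-1)]\to0$. The second coordinate of the gradient limit in (8) then gives $\kappa_1^t-\kappa_2^t+z_t\mathbb E[q^t\xi]\to0$. Hence
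$$\frac{\mathbb E[\xi e^{-b_t\xi}]}{\mathbb E[e^{-b_t\xi}]}=\frac{\mathbb E[q^t\xi]}{Q_t}+o(1)\to0 .$$
The left side is a strictly decreasing function of $b_t$ that vanishes at $0$, so $b_t\to0$. Therefore $\mathcal E_1^t/\mathcal E_2^t\to1$ and $\kappa_1^t/\kappa_2^t\to(1-\varepsilon)/\varepsilon$. This forces $\varepsilon=\frac12$.
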